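# Worst-case coverage of resampling-subject percentile intervals in varying-coefficient models

Claude

*Autonomous unpublished manuscript*

## Summary

Resampling subjects is a standard way to avoid modelling the correlation in repeated measurements. We find the exact worst-case asymptotic coverage of the resulting percentile intervals for linear functionals of least squares basis estimators, in arbitrary dimension. Suppose that bias is negligible, standardised third moments are bounded, and no subject dominates the variance of a bootstrap replicate. Then a nominal $1-\alpha$ interval has limiting coverage at least $2\Phi(z_{1-\alpha/2}/\Lambda^{1/2})-1$ with $\Lambda=e-1$, whether or not the bootstrap is consistent. Thus a 95% interval guarantees 86·5%, and a 99% interval guarantees 95%. If replicates are also insensitive to a few added draws, the best $\Lambda$ is an explicit function of the leverage and the number $m$ of visits per subject. For vanishing leverage it is $1+1/2!+\dots+1/m!$. Specially constructed designs attain all these bounds, and for $m\ge2$ they need only random-intercept errors. For symmetric errors and unbiased fits, we also give a finite-sample bound that allows dominant subjects.

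*Some key words:* Cluster bootstrap; Gaussian isoperimetry; Leverage; Longitudinal data; Orthogonal polynomial; Percentile interval; Varying-coefficient model.

## 1. Introduction

Longitudinal studies follow independent subjects over time, and the correlation among a subject's measurements is rarely known. A flexible description of such data is

$$Y_{ij}=X_i^{\rm T}(t_{ij})\beta(t_{ij})+\varepsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,n_i).\tag{1·1}$$

Huang, Wu & Zhou (2002) expanded each coefficient curve in a basis, fitted the expansion by weighted least squares, and derived convergence rates. For inference they applied the bootstrap of Efron (1979) to whole subjects. Their intervals require no covariance model, but they proved no coverage property. We ask how much protection this procedure gives.

The usual justification is consistency of the bootstrap distribution. Freedman (1981) established it for regression in fixed dimension, Mammen (1993) for dimension growing more slowly than the sample, and Cheng et al. (2013) for clustered estimating equations. Mostafaiy & Dawood (2026) treat a subject-level multiplier bootstrap for mean curves.

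Consistency fails when the dimension is proportional to the sample size. For Gaussian designs and independent identically distributed errors, El Karoui & Purdom (2018) found that resampling cases then overestimates the variance. Other work replaces the bootstrap by corrected variance estimators (Cattaneo et al., 2018; Kline et al., 2020), or by subsample and permutation methods (Hartigan, 1969; Guan, 2024; Kuchibhotla et al., 2024). These results do not bound the coverage of the ordinary percentile interval over general designs and covariances.

We obtain such a bound and show that it is exact. Under conditions that make each replicate asymptotically normal and unbiased, the limiting coverage of a 95% interval can fall to 86·5% and no further. Under an additional stability condition, we determine the worst case for every number of visits and every bound on leverage. The answer separates repeated measurements from independent observations. With one visit, vanishing leverage guarantees nominal coverage. With two visits and unrestricted correlation, it guarantees only 89·0%.

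The proof has two parts. Gaussian isoperimetry reduces coverage to the largest correlation that a replicate can have with a fixed linear statistic. We then observe that a subject drawn $j$ times enters the estimator through a rational function of $j$, whose degree is at most its number of visits. This reduces the correlation problem to an extremal problem for polynomials under the Poisson law.

Section 2 describes the procedure and § 3 states the results. Section 4 gives calibrated intervals and bands, and § 5 gives numerical values. Proofs are in the Appendix.

## 2. Estimation and resampling

### 2·1. *Least squares basis estimators*

Times and covariates are treated as fixed, and every feature of the model may change with $n$. Expand the $l$th coefficient in basis functions $B_{ls}$. Let $U_i$ be the $n_i\times d$ matrix with entries $X_i^{(l)}(t_{ij})B_{ls}(t_{ij})$, where $d$ is the total number of basis functions. Let $W_i$ be a nonrandom positive definite weight matrix; Huang et al. (2002) take $W_i=w_iI$. Put

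$$A_i=W_i^{1/2}U_i,\qquad \Sigma_i={\rm cov}(\varepsilon_i),\qquad \Omega_i=W_i^{1/2}\Sigma_iW_i^{1/2}.$$

The target $\theta$ is a linear functional of $\beta$, such as $\beta_l(t)$, a time-averaged effect, or a constant coefficient in a partially linear model. Let $c$ represent it in the basis. If subject $i$ is used $v_i$ times, the estimator is

$$\hat\theta(v)=c^{\rm T}G(v)^{+}\sum_iv_iU_i^{\rm T}W_iY_i,\qquad G(v)=\sum_iv_iA_i^{\rm T}A_i,$$

where $+$ denotes the Moore–Penrose inverse. Define $a(v)$ by stacking the blocks

$$a_i(v)=v_i\Omega_i^{1/2}A_iG(v)^+c .$$

Then ${\rm cov}\{\hat\theta(v),\hat\theta(v')\}=a(v)^{\rm T}a(v')$. Write $u(v)=a(v)/\|a(v)\|$, with $u=0$ if $a=0$. Thus $\|u_i(v)\|^2$ is subject $i$'s share of the variance. Norms are Euclidean or operator norms.

### 2·2. *Percentile intervals and leverage*

Let $V=(V_1,\dots,V_n)$ count $n$ draws of subjects with replacement. Let $L_\alpha$ be the lower $\alpha$-quantile of $\hat\theta(V)$ given the data. The nominal $1-\alpha$ interval is $[L_{\alpha/2},L_{1-\alpha/2}]$. We study its tail errors through

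$${\rm err}_n(\alpha)=\max\{{\rm pr}(L_\alpha>\theta),\ {\rm pr}(L_{1-\alpha}<\theta)\}\qquad(0<\alpha<\tfrac12).$$

Write $z_\alpha=\Phi^{-1}(\alpha)$. Our asymptotic results also hold for Monte Carlo percentiles when the number of replicates tends to infinity.

The leverage in a resample is

$$\tau_n=\max_i\|A_iG(V)^{-1}A_i^{\rm T}\|,$$

with $\tau_n=\infty$ if $G(V)$ is singular. It does not involve the responses. It can exceed one, because the maximum includes omitted subjects. Let $h_n$ be the same quantity for the original sample, in which every count is one.

## 3. Statistical properties

### 3·1. *Assumptions*

*Assumption* 1. The $\varepsilon_i$ are independent with mean zero. For a constant $M_1$ and all $i$ and $x$, $E|x^{\rm T}\varepsilon_i|^3\le M_1(x^{\rm T}\Sigma_ix)^{3/2}$.

*Assumption* 2. With probability tending to one $a(V)\ne0$, and $[E\{\hat\theta(V)\mid V\}-\theta]/\|a(V)\|\to0$ in probability.

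*Assumption* 3. We have $\max_i\|u_i(V)\|\to0$ in probability.

*Assumption* 4. For each fixed $r$, $\max_\Delta\|a(V+\Delta)-a(V)\|/\|a(V)\|\to0$ in probability. The maximum is over nonnegative integer vectors with $\sum_i\Delta_i\le r$.

The bias in Assumption 2 is zero when $\beta$ lies in the span of the basis and $\theta$ is estimable from the resample. For other $\beta$, the assumption is an undersmoothing requirement. Assumption 3 is a Lindeberg condition. Assumption 4 says that a few extra draws change a replicate by a negligible fraction of its standard deviation.

The last two assumptions concern only the target. They do not require small leverage, as the following sufficient condition shows.

**Proposition 1.** *Suppose that $G(V)$ is invertible with probability tending to one. Suppose that the ratio of any two eigenvalues of $\Omega_1,\dots,\Omega_n$ is at most $\bar\kappa_n<\infty$. Put*

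$$\eta_n=\max_i\|A_iG(V)^{-1}c\|^2/\{c^{\rm T}G(V)^{-1}c\}.$$

*If $\bar\kappa_n\eta_n\log^2n\to0$ in probability, then Assumptions 3 and 4 hold. Moreover $\eta_n\le\tau_n$, and if $h_n\log(2d)\to0$ then ${\rm pr}(\tau_n\le2h_n)\to1$.*

### 3·2. *A bound in every dimension*

**Theorem 1.** *Under Assumptions 1–3,*

$$\limsup_n{\rm err}_n(\alpha)\le\Phi\{z_\alpha/(e-1)^{1/2}\}\qquad(0<\alpha<\tfrac12).$$

No further condition is placed on $d$, the $n_i$, the leverage or the covariances. The conditional bootstrap distribution need not be approximately normal.

*Remark* 1. The proof uses only that the estimator is linear in the responses and ignores omitted subjects. It therefore also covers penalised splines and local polynomials with nonrandom smoothing parameters, under the same assumptions.

### 3·3. *The effects of visits, leverage and correlation*

Let $N$ be Poisson with mean one. For $0\le\tau<\infty$, put $h_\tau(j)=j/(1+\tau j)$. Let $p_{0,\tau},p_{1,\tau},\dots$ be the orthonormal polynomials of the law of $h_\tau(N)$, and define

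$$\Lambda_m(\tau)=\sum_{s=1}^mp_{s,\tau}(0)^2,\qquad \Lambda_m(\infty)=e-1.\tag{3·1}$$

At $\tau=0$ these are the Charlier polynomials, so

$$\Lambda_m(0)=1+\frac1{2!}+\dots+\frac1{m!}.\tag{3·2}$$

Lemma A2 shows that $\Lambda_m(\tau)$ is nondecreasing in both arguments and tends to $e-1$ as either diverges. Let $\kappa_n$ be the largest condition number of an individual $\Omega_i$. It places no restriction on differences in scale between subjects.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, and fix $m\ge1$.*

(a) *If $\max_in_i\le m$ and $\tau_n\le\tau+o_p(1)$ for a constant $\tau<\infty$, then*

$$\limsup_n{\rm err}_n(\alpha)\le\Phi\{z_\alpha/\Lambda_m(\tau)^{1/2}\}\qquad(0<\alpha<\tfrac12).\tag{3·3}$$

(b) *If instead $\kappa_n<\infty$ and $\kappa_n\tau_n^{2m}\to0$ in probability, then (3·3) holds with $\tau=0$, for any numbers of visits.*

All these bounds are attained.

**Theorem 3.** (a) *Fix $m\ge1$ and $\tau\in[0,\infty]$. There is a sequence of models with $n\to\infty$, $n_i=m$ and $\tau_n\le\tau+o_p(1)$, satisfying Assumptions 1–4, in which both tail errors converge to $\Phi\{z_\alpha/\Lambda_m(\tau)^{1/2}\}$ for every $\alpha\in(0,\frac12)$.*

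*The models have one covariate, no baseline curve, equal weights, Gaussian errors, and a polynomial or spline basis whose span contains $\beta$. The target is $\beta(t_0)$. For $m\ge2$ the errors are $\varepsilon_{ij}=\xi_i$, with independent standard normal $\xi_i$.*

(b) *Let $m\ge2$, and let positive sequences satisfy $\epsilon_J\to0$ and $k_J\epsilon_J^{2m-2}\to\infty$. The limit for $\tau=0$ is also attained, under Assumptions 1–4, with nonsingular subject-specific covariances. In the $J$th model $\kappa_n=k_J$, and $\tau_n/\epsilon_J\to1$ in probability.*

*Remark* 2. Suppose that leverage vanishes, $\kappa_n$ is allowed to be of order $\tau_n^{-2\nu}$, and the numbers of visits are unrestricted. For $m-1<\nu<m$, Theorems 2 and 3 show that the worst case is given exactly by (3·2). The guaranteed coverage therefore falls in steps as the correlation strengthens. It is nominal if $\kappa_n\tau_n^2\to0$, and below nominal if $\kappa_n\tau_n^2\to\infty$.

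*Remark* 3. The extremal designs have very unequal covariate values across subjects. They identify what can be guaranteed, and we do not suggest that they are typical.

### 3·4. *Dominant subjects*

Under symmetry, a bound remains when Assumptions 3 and 4 and the moment condition are dropped.

**Theorem 4.** *Let the $\varepsilon_i$ be independent, each distributed as its negative, and let $\beta$ lie in the span of the basis. For $\nu\ge1$, let $M$ be Poisson with mean $\nu n$, and put*

$$\zeta_n={\rm pr}(M<n)+{\rm pr}\{c\notin{\rm range}\,G(V)\}.$$

*Then, for every $n$ and every design,*

$${\rm err}_n(\alpha)\le(2\alpha+\zeta_n)^{1/(e^\nu-1)}.$$

If $\theta$ is estimable with probability tending to one, taking $\nu=1+n^{-1/4}$ gives the limiting bound $(2\alpha)^{1/(e-1)}$. The exponent is exact by Theorem 3, since $\Phi\{z_\alpha/(e-1)^{1/2}\}=\alpha^{1/(e-1)+o(1)}$ as $\alpha\to0$.

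## 4. Inference procedures

### 4·1. *Pointwise confidence intervals*

The loss of coverage can be removed by reading different percentiles from the same bootstrap sample:

$$[L_{\alpha'},L_{1-\alpha'}],\qquad \alpha'=\Phi(\Lambda^{1/2}z_{\alpha/2}).\tag{4·1}$$

**Corollary 1.** *Under Assumptions 1–3, interval (4·1) with $\Lambda=e-1$ has lower limiting coverage at least $1-\alpha$. Under Assumptions 1–4, the same holds with $\Lambda=\Lambda_{m_n}(\bar\tau_n)$. Here $m_n=\max_in_i$, and $\bar\tau_n$ is any nonrandom sequence with ${\rm pr}(\tau_n\le\bar\tau_n)\to1$.*

The second choice depends only on the design. By Theorem 3, no smaller constant is valid throughout any of the corresponding classes. Where the bootstrap distribution is approximately normal, (4·1) lengthens the interval by a factor of at most $(e-1)^{1/2}\approx1{\cdot}31$.

*Remark* 4. Huang et al. (2002) also proposed a normal interval centred at the original estimate, using the bootstrap standard error. It does not share the guarantee of Theorem 1. In the model of Theorem 3 with $\tau=\infty$, let $n$ and then the number of replicates tend to infinity. The sample variance of the replicates, divided by the true variance, tends to $e^{-1}(1-e^{-1})$. A nominal 95% interval then covers with probability 65·5%.

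### 4·2. *Simultaneous confidence bands*

For a fixed grid of $M$ times, use (4·1) with $\alpha/M$ in place of $\alpha$. If the assumptions hold at each grid point, the limiting simultaneous coverage is at least $1-\alpha$. The interpolation of Huang et al. (2002, § 4·2) extends the band between grid points when a derivative bound is known.

Calibration matters more for bands than for single intervals. Place $M$ copies of the model of Theorem 3 on disjoint time intervals, with separate bases. The calculation for each copy is unchanged, and the coverage events depend on disjoint sets of errors. The uncalibrated Bonferroni intervals therefore have limiting joint coverage

$$\{1-2\Phi(z_{\alpha/(2M)}/\Lambda^{1/2})\}^M .$$

This tends to zero as $M\to\infty$ whenever $\Lambda>1$.

## 5. Numerical results

Table 1 evaluates the exact formulas. Most of the possible loss is already present with two visits.

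Table 1. *Worst-case limiting coverage, in per cent, of the two-sided percentile interval*

| Nominal level | $m=1,\ \tau=0$ | $m=2,\ \tau=0$ | $m=3,\ \tau=0$ | Any $m$ and $\tau$ |
|---|---|---|---|---|
| 90 | 90·0 | 82·1 | 79·7 | 79·0 |
| 95 | 95·0 | 89·0 | 87·1 | 86·5 |
| 99 | 99·0 | 96·5 | 95·4 | 95·1 |

## Appendix

### *Proofs*

Call a nonrandom sequence of vectors $x$ *diffuse* if $\|x\|\le1$ and its subject blocks satisfy $\max_i\|x_i\|\to0$. We write $u$ for $u(V)$.

The first lemma uses a finite-dimensional version of the representation of Dovbysh & Sudakov (1982). It also uses a gradient bound of the kind familiar from Bakry & Ledoux (1996).

**Lemma A1.** *Let Assumptions 1–3 hold, let $0<\lambda<1$, and put $\Lambda=\lambda/(1-\lambda)$. Suppose that every diffuse sequence satisfies*

$$(x^{\rm T}u-\lambda^{1/2})_+\to0\quad\text{in probability}.\tag{A·1}$$

*Then $\limsup_n{\rm err}_n(\alpha)\le\Phi(z_\alpha/\Lambda^{1/2})$ for $0<\alpha<\frac12$.*

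*Proof. Step* 1. We first extend (A·1) to all nonrandom sequences with $\|x\|\le1$. Choose $\delta_n\to0$ so slowly that $\max_i\|u_i\|/\delta_n\to0$ in probability. Blocks with $\|x_i\|>\delta_n$ contribute at most $\max_i\|u_i\|/\delta_n$ to $x^{\rm T}u$. The remaining blocks form a diffuse sequence.

Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $E(uu^{\rm T})$, whose sum is at most one. Let $\Pi_r$ project onto the first $r$ eigenvectors. Applying (A·1) to finite nets of the unit sphere in its range gives

$$(\|\Pi_ru\|-\lambda^{1/2})_+\to0$$

in probability for every fixed $r$. The same therefore holds for some $r=r_n\to\infty$. For an independent copy $u'$ of $u$,

$$E\{u^{\rm T}(I-\Pi_r)u'\}^2=\sum_{j>r}s_j^2\le1/r.$$

Let $b=b(V)$ be the point nearest to $\Pi_{r_n}u$ in the centred ball of radius $\lambda^{1/2}$, and define $b'$ likewise. We have shown that

$$u^{\rm T}u'-b^{\rm T}b'\to0\quad\text{in probability}.\tag{A·2}$$

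*Step* 2. Put $P_n={\rm pr}\{\hat\theta(V)\le\theta\mid\text{data}\}$. For independent resamples $V^1,\dots,V^q$,

$$E(P_n^q)={\rm pr}\{\hat\theta(V^s)\le\theta\text{ for all }s\le q\}.$$

Let $\Psi(C)$ be the negative orthant probability of $N(0,C)$. It is continuous on the compact set of correlation matrices, because these laws give no mass to the boundary of the orthant.

Given the resamples, the vector of centred and standardised replicates is a sum of independent subject terms. Its correlation matrix $C_n$ has entries $u(V^s)^{\rm T}u(V^{s'})$. In coordinate $s$, the third absolute moments sum to at most $M_1\max_i\|u_i(V^s)\|$. Apply Lyapunov's theorem along subsequences on which the correlation matrices converge. Assumptions 2 and 3 give

$$E(P_n^q)=E\Psi(C_n)+o(1).\tag{A·3}$$

Here $C_n$ may be defined arbitrarily when some $a(V^s)=0$. The same argument applies if $P_n$ is defined with a strict inequality.

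Define

$$\tilde P_n(y)=E\,\Phi\{b^{\rm T}y/(1-\|b\|^2)^{1/2}\}.$$

For a standard normal vector $Z$, we have $E\{\tilde P_n(Z)^q\}=E\Psi(\tilde C_n)$, where $\tilde C_n$ has unit diagonal and off-diagonal entries $b(V^s)^{\rm T}b(V^{s'})$. By (A·2), (A·3) and polynomial approximation,

$$Ef(P_n)-Ef\{\tilde P_n(Z)\}\to0\quad\text{for every }f\in C[0,1].\tag{A·4}$$

*Step* 3. The function $\mathcal I=\Phi'\circ\Phi^{-1}$ is concave, and $\|b\|^2/(1-\|b\|^2)\le\Lambda$. Differentiation and Jensen's inequality give

$$\|\nabla\tilde P_n(y)\|\le\Lambda^{1/2}\,\mathcal I\{\tilde P_n(y)\}.$$

Thus $F=\Phi^{-1}\circ\tilde P_n$ is $\Lambda^{1/2}$-Lipschitz. It is also odd, so $\{F\ge0\}$ has Gaussian measure at least $\frac12$.

By the Gaussian isoperimetric inequality (Borell, 1975), the open $t$-neighbourhood of such a set has measure at least $\Phi(t)$. On that neighbourhood $F>-t\Lambda^{1/2}$. Hence

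$${\rm pr}\{\tilde P_n(Z)\le\alpha\}={\rm pr}\{\tilde P_n(Z)\ge1-\alpha\}\le\Phi(z_\alpha/\Lambda^{1/2}).$$

By (A·4) and continuity in $\alpha$, the same bounds hold for the upper limits of the corresponding probabilities for $P_n$. Finally, $L_\alpha>\theta$ implies $P_n<\alpha$, and $L_{1-\alpha}<\theta$ implies $P_n\ge1-\alpha$. Monte Carlo approximation with a diverging number of replicates changes $P_n$ by $o_p(1)$. □

*Proof of Theorem* 1. The indicators $1(V_i=0)$ have mean $(1-1/n)^n$ and are negatively correlated. For diffuse $x$, Chebyshev's inequality gives

$$\sum_i\|x_i\|^21(V_i=0)=e^{-1}\|x\|^2+o_p(1).\tag{A·5}$$

Since $u_i=0$ when $V_i=0$,

$$(x^{\rm T}u)^2\le\sum_i\|x_i\|^21(V_i>0)\le1-e^{-1}+o_p(1).$$

Apply Lemma A1 with $\lambda=1-e^{-1}$. □

The constant $e-1$ is the limiting odds that a subject is drawn. The same odds appear in the stability bounds for bagging of Soloff et al. (2024).

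Write $\pi_j=e^{-1}/j!$. For $m\le R\le\infty$ and finite $\tau$, define

$$D_{m,R}(\tau)=\min\Big\{\sum_{j=0}^R\pi_j\frac{Q(j)^2}{(1+\tau j)^{2m}}:\ \deg Q\le m,\ Q(0)=1\Big\}.\tag{A·6}$$

**Lemma A2.** (a) *We have $D_{m,\infty}(\tau)=\{1+\Lambda_m(\tau)\}^{-1}$. Each $D_{m,R}$ is continuous in $\tau$, and $D_{m,R}(\tau)\to D_{m,\infty}(\tau)$ as $R\to\infty$. The function $\Lambda_m(\tau)$ is nondecreasing in both arguments and tends to $e-1$ as either diverges.*

(b) *Suppose that each coordinate of $g(j)$ has the form $jq(j)/\prod_{s=1}^m(1+t_sj)$, with $\deg q<m$ and $0\le t_s\le\tau$. Then*

$$\Big\|\sum_{j=1}^R\pi_jg(j)\Big\|^2\le\{1-D_{m,R}(\tau)\}\sum_{j=1}^R\pi_j\|g(j)\|^2 .$$

*Proof.* The functions $Q(j)/(1+\tau j)^m$ in (A·6) are exactly the polynomials of degree at most $m$ in $h_\tau(j)$ with constant term one. Expand such a polynomial in the $p_{s,\tau}$. The Cauchy–Schwarz inequality gives the first identity, with minimiser proportional to $\sum_{s=0}^mp_{s,\tau}(0)p_{s,\tau}$. This is the classical extremal property of the Christoffel function (Szegő, 1975, § 3.1).

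Also, $1/D_{m,R}$ is the first diagonal entry of the inverse of the positive definite matrix

$$\Big(\sum_{j\le R}\pi_jh_\tau(j)^{s+s'}\Big)_{0\le s,s'\le m}.$$

Continuity in $\tau$ and convergence in $R$ follow.

Monotonicity in $m$ follows from (3·1), and monotonicity in $\tau$ from (A·6). The term $j=0$ gives $D_{m,\infty}\ge e^{-1}$, so $\Lambda_m(\tau)\le e-1$. The limit in $m$ now follows from (3·2), and the limit in $\tau$ from the choice $Q=1$.

For (b), take one coordinate of $g$. For every real $y$,

$$1-yg(j)=Q(j)\Big/\prod_s(1+t_sj)$$

with $Q$ admissible in (A·6). Therefore $\sum_{j=0}^R\pi_j\{1-yg(j)\}^2\ge D_{m,R}(\tau)$. Minimise over $y$, use $\sum_j\pi_j\le1$, and add the resulting inequalities over coordinates. □

*Proof of Theorem* 2. Set $\tau=0$ in case (b). Put $\lambda=1-D_{m,\infty}(\tau)$. Fix a finite $R\ge m$ and put $\lambda_R=1-D_{m,R}(\tau)$. We verify (A·1).

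*Step* 1. Suppose that $G=G(V)$ is invertible and $V_i=0$. Let $T_i=A_iG^{-1}A_i^{\rm T}$, and let $e_i$ be the $i$th coordinate vector. The identity

$$A_i(G+jA_i^{\rm T}A_i)^{-1}=(I+jT_i)^{-1}A_iG^{-1}$$

shows that

$$g_i(j):=\frac{a_i(V+je_i)}{\|a(V)\|}=\frac{j\,\Omega_i^{1/2}(I+jT_i)^{-1}A_iG^{-1}c}{\|a(V)\|}.$$

In case (a), $T_i$ has at most $m$ eigenvalues, all in $[0,\tau_n]$. Lemma A2(b) thus applies to $g_i$, with $\tau_n$ in place of $\tau$.

In case (b), use

$$(I+jT_i)^{-1}=\sum_{s<m}(-jT_i)^s+(-jT_i)^m(I+jT_i)^{-1}.$$

This writes $g_i(j)$ as a polynomial of degree at most $m$ that vanishes at zero, plus the remainder $\Omega_i^{1/2}(-jT_i)^m\Omega_i^{-1/2}g_i(j)$. For $j\le R$, the remainder has norm at most $R^m\kappa_n^{1/2}\tau_n^m\|g_i(j)\|$. Lemma A2(b) applies to the polynomial with $\tau=0$.

In either case there are constants $\delta_n\to0$ and events $\mathcal E$, determined by $V$ and with probability tending to one, with two properties. On $\mathcal E$, the ratio in Assumption 4 with $r=R$ is at most $\delta_n$. Also, every omitted subject satisfies

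$$\Big\|\sum_{j=1}^R\pi_jg_i(j)\Big\|\le(\lambda_R^{1/2}+\delta_n)\Big\{\sum_{j=1}^R\pi_j\|g_i(j)\|^2\Big\}^{1/2}.\tag{A·7}$$

*Step* 2. For $1\le j\le R$, obtain $V^{(j)}$ from $V$ by making $j$ further draws. Comparing multinomial probabilities gives, for any functions $f_i$,

$$E\sum_i1(V_i^{(j)}=j)f_i(V^{(j)})=c_{nj}\,E\sum_i1(V_i=0)f_i(V+je_i),\tag{A·8}$$

where $c_{nj}=\binom{n+j}{j}n^{-j}\to e\pi_j$. Taking $f_i=\|u_i\|^2$ yields

$$E\sum_i1(V_i=0)\|u_i(V+je_i)\|^2\le1/c_{nj}=O(1).\tag{A·9}$$

Let $x$ be diffuse. Put $\psi(v)=\{x^{\rm T}u(v)-\lambda^{1/2}\}_+$ and write $\psi=\psi(V)$. We claim that

$$E\Big\{\psi\sum_{i:V_i=j}x_i^{\rm T}u_i\Big\}=e\pi_jE\Big\{1_{\mathcal E}\psi\sum_{i:V_i=0}x_i^{\rm T}g_i(j)\Big\}+o(1),\tag{A·10}$$

$$E\Big\{\psi\sum_{i:V_i=j}\|u_i\|^2\Big\}\ge e\pi_jE\Big\{1_{\mathcal E}\psi\sum_{i:V_i=0}\|g_i(j)\|^2\Big\}-o(1).\tag{A·11}$$

Apply (A·8) with $f_i(v)=\psi(v)x_i^{\rm T}u_i(v)$ and with $f_i(v)=\psi(v)\|u_i(v)\|^2$.

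On the left of (A·8), both sums are bounded by one. Assumption 4 gives $\|u(V^{(j)})-u(V)\|\to0$ in probability. The indicators change for at most $j$ subjects, whose contribution is negligible by Assumption 3. We may therefore replace $V^{(j)}$ by $V$.

On the right, restriction to $\mathcal E$ changes the first expectation by $O\{{\rm pr}(\mathcal E^c)^{1/2}\}$, by the Cauchy–Schwarz inequality and (A·9). It can only decrease the second. On $\mathcal E$,

$$|\psi(V+je_i)-\psi|\le2\delta_n,\qquad\|g_i(j)-u_i(V+je_i)\|\le\delta_n\|u_i(V+je_i)\|.$$

By (A·9), these two replacements cost $O(\delta_n)$. This proves the claims.

*Step* 3. Subjects with $V_i>R$ contribute at most ${\rm pr}(V_1>R)^{1/2}\le R^{-1/2}$ to $E(\psi x^{\rm T}u)$. Sum (A·10) over $j$, and apply (A·7) and the Cauchy–Schwarz inequality. This gives

$$E(\psi x^{\rm T}u)\le(\lambda_R^{1/2}+\delta_n)(S_1S_2)^{1/2}+R^{-1/2}+o(1),$$

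where

$$S_1=eE\Big\{\psi\sum_{i:V_i=0}\|x_i\|^2\Big\},\qquad S_2=eE\Big\{1_{\mathcal E}\psi\sum_{i:V_i=0}\sum_{j=1}^R\pi_j\|g_i(j)\|^2\Big\}.$$

By (A·5) and (A·11) respectively, both are at most $E\psi+o(1)$. Since $\psi^2=\psi\,(x^{\rm T}u-\lambda^{1/2})$,

$$\limsup_nE(\psi^2)\le\lambda_R^{1/2}-\lambda^{1/2}+R^{-1/2}.$$

Letting $R\to\infty$ proves (A·1). Lemma A1 completes the proof, because $\lambda/(1-\lambda)=\Lambda_m(\tau)$. □

*Proof of Theorem* 3. Index the models by $J\to\infty$. Put $\Lambda=\Lambda_m(\tau)$ and $\lambda=\Lambda/(1+\Lambda)$.

*Step* 1. For finite $\tau$, let $g_*=\sum_{s=1}^mf_sh_\tau^s$ be the projection of the constant one onto the span of $h_\tau,\dots,h_\tau^m$ in $L_2(\pi)$. Lemma A2 gives

$$Eg_*(N)=Eg_*(N)^2=\lambda.\tag{A·12}$$

The zeros of $p_{m,\tau}$ lie in the interior of the convex hull of the support, so $p_{m,\tau}(0)\ne0$. The form of the minimiser in Lemma A2 then shows that $f_m\ne0$.

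Take $\epsilon_J\to0$, as given in case (b), and put

$$r_s=\tau+s\epsilon_J/m,\qquad g_J=\sum_{s=1}^mf_s\prod_{l\le s}h_{r_l}.$$

Partial fractions give

$$\prod_{l\le s}h_{r_l}=\sum_{l\le s}h_{r_l}\Big/\prod_{l'\le s,\ l'\ne l}(r_{l'}-r_l).$$

Hence $g_J=\sum_s\omega_sh_{r_s}$, where each $\epsilon_J^{m-1}\omega_s$ has a finite nonzero limit.

For $\tau=\infty$, instead take $r_s=sJ$, $\omega_s=r_s/m$, $g_J=\sum_s\omega_sh_{r_s}$ and $g_*(j)=1(j>0)$. Equation (A·12) still holds. In both cases $g_J\to g_*$ pointwise, and $|g_J(j)|\le Cj^m$.

*Step* 2. Use a basis of dimension $d=mJ$. Choose $d+1$ times such that interpolation is uniquely solvable at any $d$ of them. Any distinct times will do for polynomials. For splines of positive degree with simple knots, choose increasing times $y_0,\dots,y_d$ such that the $s$th B-spline is positive at both $y_{s-1}$ and $y_s$. These times suffice by the Schoenberg–Whitney theorem (de Boor, 1978, Ch. XIII).

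Label the times $t_0$ and $t_{is}$, for $i\le J$ and $s\le m$. The values $\beta(t_{is})$ are then free coordinates, and

$$\beta(t_0)=\sum_{i,s}\ell_{is}\beta(t_{is}),\qquad\text{with every }\ell_{is}\ne0.$$

There are $J$ principal subjects. Subject $i$ is observed at $t_{i1},\dots,t_{im}$, with covariate values $x_{is}=\ell_{is}r_s/\omega_s$. Each time $t_{is}$ also has $H$ auxiliary subjects, each observed $m$ times there. The covariate values of each auxiliary subject have sum of squares $x_{is}^2/(Hr_s)$, and sum zero if $m\ge2$. All weight matrices are $I$.

In case (a) with $m\ge2$, every subject has a standard normal random intercept as its error. Auxiliary errors then cancel from the estimator. In the other cases, give auxiliary subjects independent normal errors with a common small variance. Choose it so that their blocks of $a(v)$ have total norm at most $1/J$ whenever $G(v)$ is invertible and $\sum_iv_i\le2n$.

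Principal subjects have normal errors with covariance $11^{\rm T}+\sigma^2I$. Take $\sigma=0$ in case (a), and $\sigma^2=m/(k_J-1)$ in case (b). The latter choice gives $\kappa_n=k_J$. In every case $\sigma^2\sum_s\omega_s^2\to0$.

*Step* 3. Let $\bar v_{is}$ be the mean count of the auxiliary subjects at $t_{is}$. In the coordinates $\beta(t_{is})$, the matrix $G(v)$ is diagonal, with entries $x_{is}^2(v_i+\bar v_{is}/r_s)$. The principal subjects therefore contribute

$$\sum_{i\le J}\sum_{s\le m}\frac{\omega_sv_i}{\bar v_{is}+r_sv_i}\,\varepsilon_{is}\tag{A·13}$$

to $\hat\theta(v)-\theta$. Choose $H$ so large that $Hr_1\to\infty$ and

$$J(1+\max_s|\omega_s|)\big(\max_{i,s}|\bar V_{is}-1|+H^{-1}\big)\to0\quad\text{in probability}.$$

With probability tending to one, $G(V)$ is invertible, some principal subject is omitted, and $\max_{i\le J}V_i\le\log J$. The diagonal form of $G(V)$ gives $\tau_n/r_m\to1$ in probability, as required.

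Uniformly over $v=V+\Delta$ with boundedly many added draws, we may replace $\bar v_{is}$ by one and discard the auxiliary blocks. This changes $a(v)$ by $o_p(1)$ in norm. The $i$th principal block then becomes a function $a^0(v_i)$ of $v_i$ alone, with

$$a^0(j)^{\rm T}a^0(j')=g_J(j)g_J(j')+o(1)jj',$$

uniformly in $j$ and $j'$.

The principal counts are exchangeable, have bounded moments of every order, and converge pairwise to independent Poisson variables. Chebyshev's inequality and (A·12) give, for independent resamples $V$ and $V'$,

$$J^{-1}\|a(V)\|^2\to\lambda,\qquad J^{-1}a(V)^{\rm T}a(V')\to\lambda^2\tag{A·14}$$

in probability. Every block $a^0(v_i)$ is uniformly $O_p(\log^mJ)$, and added draws alter only boundedly many of them. Assumptions 3 and 4 follow. Assumption 1 holds by normality, and the bias is zero when $G(V)$ is invertible.

By (A·14), $u(V)^{\rm T}u(V')\to\lambda$. Equation (A·3) now gives $E(P_n^q)\to E\{\Phi(\Lambda^{1/2}Z)^q\}$ for a standard normal $Z$. Thus $P_n$, and its version with strict inequality, converge in law to $\Phi(\Lambda^{1/2}Z)$. Both tail errors have the stated limit.

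Tied visit times can be separated without changing any limit. For fixed $n$, the finitely many quantities used above are continuous in the times wherever $G(v)$ is invertible.

For Remark 4, (A·13) shows that the original estimator has variance $J\{1+o(1)\}$ when $\tau=\infty$. By (A·14), any fixed number of replicate errors, divided by $J^{1/2}$, are asymptotically jointly normal with variance $\lambda$ and covariance $\lambda^2$. Their sample variance therefore has iterated limit $\lambda(1-\lambda)$. □

*Proof of Theorem* 4. The pairing of sign vectors below is related to the arguments of Hartigan (1969) and Guan (2024), and to the erasure problem of O'Donnell & Wright (2012).

Replace $\varepsilon_i$ by $s_i\varepsilon_i$, where $s$ is uniform on $\{-1,1\}^n$, and condition on $\varepsilon$. Let $\mathcal A$ be the set of $s$ for which $P_n\le\alpha$, and let $\mu$ be its probability.

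Take an infinite sequence of uniform draws of subjects. Let $V$ count the first $n$ draws, and let $S$ be the set of subjects among the first $M$. Obtain $s'$ from $s$ by reversing the signs in $S$. Each of $s$ and $s'$ is uniform and independent of $M$ and the draws.

Outside an event of probability at most $\zeta_n$, determined by $M$ and the draws, the replicate errors under $s$ and $s'$ are negatives of each other. At least one of them is then nonpositive. Hence

$${\rm pr}(s\in\mathcal A,\ s'\in\mathcal A)\le(2\alpha+\zeta_n)\mu.$$

The pairs $(s_i,-s_i')$ are independent pairs of uniform signs with correlation $\rho=1-2e^{-\nu}\in(0,1)$. For such vectors, reverse hypercontractivity states that two sets of probability $\mu$ are hit jointly with probability at least $\mu^{2/(1-\rho)}$ (Borell, 1982; Mossel et al., 2006, § 3). Applying this to $\mathcal A$ and $-\mathcal A$ gives

$$\mu^{e^\nu}\le(2\alpha+\zeta_n)\mu.$$

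Solve for $\mu$ and average over $\varepsilon$. The other tail follows by symmetry. □

*Proof of Proposition* 1. Rescale so that all eigenvalues of the $\Omega_i$ lie in $[1,\bar\kappa_n]$. Put $y=G(V)^{-1}c$ and $s^2=c^{\rm T}y=\sum_iV_i\|A_iy\|^2$. Then

$$\|a(V)\|^2\ge s^2,\qquad\|a_i(V)\|^2\le\bar\kappa_nV_i^2\eta_ns^2.$$

Since $\max_iV_i\le\log n$ with probability tending to one, Assumption 3 follows.

Let $V'=V+\Delta$ and $y'=G(V')^{-1}c$. Then $y'-y=-G(V')^{-1}G(\Delta)y$. Since $G(V')\succeq G(\Delta)$,

$$(y'-y)^{\rm T}G(V')(y'-y)\le y^{\rm T}G(\Delta)y\le r\eta_ns^2.$$

Also $a_i(V')-a_i(V)=\Omega_i^{1/2}\{V_i'A_i(y'-y)+\Delta_iA_iy\}$, so

$$\|a(V')-a(V)\|\le(\bar\kappa_n\eta_n)^{1/2}\{(r\max_iV_i')^{1/2}+r\}\,s.$$

This proves Assumption 4. The inequality $\|A_iy\|\le\|A_iG(V)^{-1/2}\|s$ gives $\eta_n\le\tau_n$.

Finally, let $G_0=\sum_iA_i^{\rm T}A_i$. The matrix $G_0^{-1/2}G(V)G_0^{-1/2}$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $h_n$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), its least eigenvalue is below $\frac12$ with probability at most $d\exp\{-1/(8h_n)\}$. Outside this event $\tau_n\le2h_n$. □

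*Proof of Corollary* 1. The first assertion is Theorem 1. For the second, every subsequence has a further subsequence of one of two kinds. Either $m_n$ is constant and $\bar\tau_n$ has a finite limit, or one of them tends to infinity. In the first case apply Theorem 2(a) and the continuity in Lemma A2. In the second case $\Lambda_{m_n}(\bar\tau_n)\to e-1$, and Theorem 1 applies. The varying levels cause no difficulty, because ${\rm err}_n$ is monotone and the limiting bounds are continuous. □
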